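# Coverage Determines the Cost of Interactive Multi-Objective Off-Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A system designer typically weighs many objectives when choosing a policy, and cannot write down how. Interactive off-policy optimization estimates the objectives from logged data and asks her which outcomes are acceptable. Existing guarantees assume a linear utility and need at least as many questions as there are objectives. We remove both restrictions. Suppose that there are $d$ objectives and the optimal policy has importance weights at most $M$. For *any concave utility* that is Lipschitz in the maximum norm, we find an $\varepsilon$-optimal policy with $O(M\log^2(d/\varepsilon)/\varepsilon^6)$ noisy accept/reject questions. We prove a lower bound that matches *up to a constant factor* whenever $M/\varepsilon^2\le d^{0.99}$. Concavity, adaptivity, and a small perturbation of the displayed estimates are each necessary. We also prove a converse: the only feasible sets that can be searched with few questions are those that admit small importance weights.

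## 1 Introduction

A recommender system is judged by many numbers. Engagement, revenue and latency are tracked for each market and each group of users, so the list of objectives can be much longer than the list of questions that a designer is willing to answer. Her preferences are also rarely linear. For instance, she may care most about the groups that are served worst.

Wang et al. [2022] proposed to find her preferred policy without live experiments. Their algorithm IMO³ evaluates policies on logged data, shows her the estimates, and records whether she accepts them. It assumes a linear utility and fits all $d$ weights from a fixed design, so its budget grows at least linearly in $d$. They left richer utilities open.

Two obstacles stand in the way. A nonlinear utility has no short list of parameters to fit. And generic methods for optimizing a concave function from noisy evaluations need polynomially many queries in $d$, which is unavoidable on general domains [Rajaraman and Han, 2026].

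We show that the logged data removes both obstacles. Off-policy evaluation already requires *coverage*, a bound $M$ on the importance weights. The same number controls the designer's effort. With many objectives, the minimax simple regret after $T$ questions is
$$\Theta\Big(\big(M\log^2 d\,/\,T\big)^{1/6}\Big).$$
This rate does not depend on the number of contexts or the size of the policy class. It requires no sparsity or smoothness, so the utility may depend on every objective. Our algorithm never estimates the utility. It searches over averages of a few logged reward vectors, and uses the same vectors as its directions of exploration.

## 2 Problem Formulation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $\Delta_{n-1}$ for the probability vectors in $\mathbb R^n$. A context $x$ is drawn from $P_x$, a policy $\pi$ draws an action $a\sim\pi(\cdot\mid x)$, and a reward vector $r\in[0,1]^d$ is drawn from $P_r(\cdot\mid x,a)$. The *value* of the policy is $V(\pi)=\mathbb E[r]$. The policy class $\Pi$ is convex and $V(\Pi)$ is compact.

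The designer has an unknown utility in the class
$$\mathcal U=\big\{u:\mathbb R^d\to\mathbb R\text{ concave}\;:\;|u(v)-u(v')|\le\|v-v'\|,\ \ |u|\le1\text{ on }[0,1]^d\big\}.$$
For a monotone utility, the Lipschitz condition says that raising all objectives by $t$ is worth at most $t$. The class contains $\theta^\top v$ with $\|\theta\|_1\le1$, the worst objective $\min_i v_i$, and the mean of the worst $10\%$ of the objectives.

Let $\pi_*$ maximize $u(V(\pi))$ over $\Pi$. An algorithm that returns $\tilde\pi$ after $T$ questions has *simple regret*
$$R_T^{sim}=u(V(\pi_*))-u(V(\tilde\pi))\in[0,1].$$

## 3 General Algorithm Design

The standard way to improve an unknown concave function is to perturb the current point and correlate the perturbation with the response. An isotropic perturbation spreads the signal over $d$ directions, so this costs polynomially many questions in $d$.

Most of these directions are unnecessary. An A/B test of $\pi_*$ on about $\log d/\varepsilon^2$ users would reproduce all its objectives to accuracy $\varepsilon$. Under coverage, a log that is $M$ times longer already contains such a test, although we do not know which records form it. It is therefore enough to search over weights on $n\approx M\log d/\varepsilon^2$ records. We treat these records like the arms of a bandit, and explore each in proportion to its current weight.

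## 4 Off-Policy Evaluation and Compression

The log $\mathcal D=\{(x_j,a_j,r_j)\}_{j=1}^N$ consists of independent records from a logging policy $\pi_0$. We assume that for a known $M\ge1$,
$$\pi_*(a\mid x)\le M\,\pi_0(a\mid x)\quad\text{for all }x,a. \tag{1}$$
Fix a target accuracy $\varepsilon\in(0,1/8]$ and let
$$\ell=\log(2d/\varepsilon),\qquad m=\lceil \ell/\varepsilon^2\rceil,\qquad n=\lceil 2Mm\rceil\le 3M\ell/\varepsilon^2 .$$

### 4.1 Evaluation

We allow any estimator $\hat V$ that is affine in $\pi$, has compact range, and satisfies
$$\mathbb P\Big(\sup_{\pi\in\Pi}\|\hat V(\pi)-V(\pi)\|\le\varepsilon\Big)\ge1-\varepsilon. \tag{2}$$
For example, let $\Pi$ be the convex hull of a finite class $\Pi_0$ whose importance weights are at most $M$. The *inverse propensity scoring (IPS)* estimator is
$$\hat V(\pi)=\frac1N\sum_{j=1}^N\frac{\pi(a_j\mid x_j)}{\pi_0(a_j\mid x_j)}\,r_j .$$
Each coordinate of a summand lies in $[0,M]$ and has second moment at most $M$. By Bernstein's inequality and a union bound, (2) holds for $N\ge3M\log(2d|\Pi_0|/\varepsilon)/\varepsilon^2$.

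### 4.2 Compression

**Lemma 1.** *Assume (1) and $N\ge n$. With probability at least $1-\varepsilon$, some $m$ of the vectors $r_1,\dots,r_n$ have an average within distance $\varepsilon$ of $V(\pi_*)$.*

The proof is in Appendix A. The lemma concerns only the one policy $\pi_*$, which is why $n$ does not depend on the size of $\Pi$.

## 5 Interactive Optimization of Concave Utilities

### 5.1 Query Model

We use the response model of Wang et al. [2022]. Shown a vector $v$, the designer accepts it ($Y=1$) with probability $h(u(v))$, where $h(t)=1/(1+e^{-t})$, and rejects it ($Y=0$) otherwise. Her noise is independent across rounds.

We depart from their protocol in one respect. We display $\hat V(\pi)+\zeta$ instead of $\hat V(\pi)$, where $\zeta$ has mean zero and $\mathbb E\|\zeta\|\le2\varepsilon$. This is the order of error that (2) already allows. Theorem 3(c) shows that some perturbation is necessary.

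### 5.2 LAMA: Log-Anchored Mirror Ascent

For $q,q'\in\Delta_{n-1}$, let $p_j=q_j+1/n$, $p_j'=q_j'+1/n$, and
$$D(q',q)=\sum_{j=1}^n\frac{\big(\sqrt{p'_j}-\sqrt{p_j}\big)^2}{\sqrt{p_j}}.$$
This is the Bregman divergence of the convex function $-2\sum_j\sqrt{q_j+1/n}$.

**Algorithm 1 (LAMA).** Input: $\mathcal D$, $\hat V$, $M$, $\varepsilon$, $T$.

1. Let $B$ have columns $b_j=r_j$ for $j\in[n]$. Let $\sigma=\varepsilon/\sqrt\ell$ and $\eta=1/\sqrt T$.
2. Let $Q=\{q\in\Delta_{n-1}:\|Bq-\hat V(\pi)\|\le2\varepsilon\text{ for some }\pi\in\Pi\}$. If $Q$ is empty, return any policy. Otherwise pick $q_1\in Q$.
3. For $t=1,\dots,T$:
   - Pick $\pi_t\in\Pi$ such that $z_t=\hat V(\pi_t)$ satisfies $\|z_t-Bq_t\|\le2\varepsilon$.
   - Draw $\xi_t\sim\mathcal N(0,I_n)$. Let $p_{tj}=q_{tj}+1/n$ and $\zeta_t=\sigma\sum_j\sqrt{p_{tj}}\,\xi_{tj}b_j$.
   - Show $v_t=z_t+\zeta_t$ and observe $Y_t$.
   - Let $g_{tj}=(2Y_t-1)\,\xi_{tj}/\sqrt{p_{tj}}$ and $q_{t+1}=\arg\max_{q\in Q}\{\eta\langle g_t,q\rangle-D(q,q_t)\}$.
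4. Return $\tilde\pi=\frac1T\sum_t\pi_t$.

The set $Q$ is convex, and it keeps the search near the values of actual policies. For tabular policies or mixtures of a finite class, each round requires only convex programming of polynomial size.

### 5.3 Regret Analysis

**Theorem 1.** *Let $u\in\mathcal U$. Assume (1), (2) and $N\ge3M\ell/\varepsilon^2$. If*
$$T\ge\frac{3M\log^2(2d/\varepsilon)}{\varepsilon^6},$$
*then LAMA has $\mathbb E R_T^{sim}\le106\,\varepsilon$.*

The proof is in Appendix B. For the IPS example of Section 4.1, the best choice of $\varepsilon$ gives
$$\mathbb E R_T^{sim}=O\Bigg(\Big(\frac{M\log^2(dT)}{T}\Big)^{1/6}+\sqrt{\frac{M\log(dN|\Pi_0|)}{N}}\Bigg).$$
The first term is the cost of not knowing the utility. It involves no gap and no pre-selected set of candidate policies. The second term is the cost of not knowing the values, and it is the only place where the policy class appears. A richer class thus needs more data but no more of the designer's time.

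LAMA never evaluates $h$. The proof uses only that $0\le h'\le1/4$ and that $h'\ge1/10$ on $[-2,2]$, so the response curve need not be known.

## 6 Lower Bounds

In this section, the algorithm knows $V$ exactly and may have any amount of logged data. Unless stated otherwise, it may show any vector in $\mathbb R^d$, feasible or not.

### 6.1 Optimality of LAMA

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, let $M\ge2$ be an integer, and let $0<\varepsilon\le c$ satisfy $M/\varepsilon^2\le d^{1-\gamma}$. There is a tabular problem with $M$ actions and uniform logging in which every algorithm with*
$$T\le\frac{c\,M\log^2d}{\varepsilon^6}$$
*has $\mathbb E R_T^{sim}>\varepsilon$ for some monotone $u\in\mathcal U$.*

The proof is in Appendix C. In this regime $\ell\le2\log d$, so the minimax number of questions is $\Theta(M\log^2d/\varepsilon^6)$, with constants depending only on $\gamma$. Equivalently, the rate in Section 1 is exact for $M\log^2d\le T\le d^{3-3\gamma}/M^2$.

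The hard utilities are soft minima of the differences between the objectives and an unknown reference point. A known second branch of the utility hides the soft minimum whenever a question singles out too few objectives.

Both theorems also hold for *pairwise comparisons*, where $v$ is preferred to $v'$ with probability $h(u(v)-u(v'))$. For Theorem 1, compare with a fixed $v'\in[0,1]^d$ and note that $u-u(v')\in\mathcal U$. In the proof of Theorem 2, the bound on the divergence grows by a factor of four.

### 6.2 Adaptivity, Concavity and Perturbation

**Theorem 3.** *Under the conditions of Theorem 2, with $c$ small enough, expected regret at most $\varepsilon$ requires $T\ge d^{\,c\log M/\varepsilon^2}$ in each of the following cases.*

*(a) The utility is in $\mathcal U$, and the questions are chosen before any answer is seen.*

*(b) The questions are adaptive, and concavity is replaced by monotonicity in the definition of $\mathcal U$.*

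*In both cases, $d^{\,O(\log M/\varepsilon^2)}$ non-adaptive questions suffice. In addition:*

*(c) For every even $d$, there is a problem with two actions and uniform logging with the following property. Every algorithm that shows only exact values $V(\pi)$ and has $T\le2d$ has $\mathbb E R_T^{sim}\ge1/4$ for one of the utilities $u(v)=v_i-1/2$.*

The proof is in Appendix D. By (a), a fixed design like that of IMO³ cannot be extended efficiently to concave utilities. By (c), at constant accuracy the perturbation lowers the budget from $\Omega(d)$ to $O(\log^2d)$, even for linear preferences.

### 6.3 Arbitrary Feasible Sets

Coverage is also necessary, in the following sense. Let $Z\subseteq[0,1]^d$ be any known compact convex set. Let $T(Z,\varepsilon)\ge1$ be the smallest budget with which some algorithm returns a point of $Z$ with expected regret at most $\varepsilon$ for all $u\in\mathcal U$.

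Define the *intrinsic coverage* $M(Z,\varepsilon)$ as the infimum of all $M\ge1$ with this property: there are $z_0\in[0,1]^d$ and a random vector $r\in[-1,1]^d$ such that every $z\in Z$ is within $\varepsilon$ of $z_0+\mathbb E[w(r)\,r]$ for some real weight function $w$ with $\mathbb E\,w(r)^2\le M$. If all policies have importance weights at most $M$, then $M(V(\Pi),0)\le M$.

**Theorem 4.** *There is a universal constant $C$ such that for every $Z$ and $0<\varepsilon\le1/16$,*
$$M(Z,16\varepsilon)\le\max\{1,\,256\,\varepsilon^2\,T(Z,\varepsilon)\},\qquad T(Z,208\varepsilon)\le C\,M(Z,\varepsilon)^2\,\ell^2/\varepsilon^6 .$$

The proof is in Appendix E. Up to polynomial factors and a constant change in accuracy, a feasible set is cheap to search exactly when it is cheap to evaluate from some log.

## 7 Related Work

Wang et al. [2022] introduced the problem and are the closest work. For a linear utility, their bound needs a budget of order $d\log L/\Delta_{\min}^2$ when the policy values span $\mathbb R^d$. Here the $L$ pre-selected policies are assumed to contain the optimum, and $\Delta_{\min}$ is their smallest gap. Alizadeh et al. [2023] study multi-objective off-policy optimization without interaction. Shao et al. [2023] and Zilberstein et al. [2026] elicit linear utilities from comparisons, with budgets at least linear in $d$. Maiti et al. [2026] show that adaptivity can save polynomial factors in linear best-arm identification. Ascending an unknown concave utility by estimating its gradient goes back to Geoffrion et al. [1972], and Hiranandani et al. [2021] use it for black-box classification metrics.

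In bandit convex optimization, Fokkema et al. [2024] need $\tilde O(d^3/\varepsilon^2)$ queries on the Euclidean ball, up to lower-order terms. Rajaraman and Han [2026] prove that $\Omega(\min\{d^{5/2}/\varepsilon^2,d^2/\varepsilon^4\})$ are necessary there. Wang et al. [2018] obtain logarithmic dependence on $d$, assuming sparse gradients and $\ell_1$ bounds on the Hessian and the minimizer. To our knowledge, no earlier result ties the number of queries to coverage.

We borrow several tools. Lemma 1 combines rejection sampling from logs [Li et al., 2011] with sparse approximation by sampling [Althöfer, 1994]. Small covers like the one in Theorem 3 also follow from regularity arguments [Trevisan et al., 2009]. LAMA uses one-point gradient estimates [Flaxman et al., 2005] and the square-root regularizer behind the algorithm of Audibert and Bubeck [2009]. Our hard utilities are smoothed reference-point scalarizations [Wierzbicki, 1980], and our product prior follows the approach of Arias-Castro et al. [2013]. A masking branch also appears in Rajaraman and Han [2026]. The first inequality of Theorem 4 adapts the argument by which Feldman [2008] relates correlational queries to margins.

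## 8 Conclusion

We determined how many noisy questions are needed to optimize an unknown concave utility of many objectives from logged data. The answer is linear in the coverage of the log and quadratic in the logarithm of the number of objectives.

The results have limits. The constants are large, and we have not evaluated LAMA empirically. We do not determine the optimal rate when $d$ is below about $M/\varepsilon^2$, and the two sides of Theorem 4 agree only up to a polynomial.

## A Off-Policy Compression

*Proof of Lemma 1.* Independently mark each record $j\in[n]$ with probability $\pi_*(a_j\mid x_j)/(M\pi_0(a_j\mid x_j))$. The overall probability of a mark is $1/M$. Given the set of marked indices, the marked rewards are independent with mean $V(\pi_*)$.

The expected number of marks is at least $2m$. By the Chernoff bound, there are fewer than $m$ with probability at most $e^{-m/4}\le\varepsilon/2$. By Hoeffding's inequality, the average of the first $m$ marked rewards is farther than $\varepsilon$ from $V(\pi_*)$ with probability at most $2de^{-2m\varepsilon^2}\le\varepsilon/2$. ∎

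## B Regret Analysis

We analyze the loop of LAMA in a general form, which we reuse in Appendix E, and then derive Theorem 1.

**Lemma 2.** *Let $\varepsilon\le1/8$ and $\rho\ge1$. Let $Z'$ be a compact convex set whose points are within $\varepsilon$ of $[0,1]^d$. For any $n$, let $B\in[-\rho,\rho]^{d\times n}$ be such that $Q=\{q\in\Delta_{n-1}:\operatorname{dist}(Bq,Z')\le2\varepsilon\}$ is nonempty. Run step 3 of LAMA with points $z_t\in Z'$ and $\sigma=\varepsilon/(\rho\sqrt\ell)$. Let $q_*$ maximize $u(Bq)$ on $Q$, and let $\Gamma_t=u(Bq_*)-u(Bq_t)\ge0$. If $T\ge\rho^2n\ell/\varepsilon^4$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\,\Gamma_t\le100\,\varepsilon .$$

*Proof.* We bound $\langle g_t,q_*-q_t\rangle$ from below and then from above. Write $\mathbb E_t$ for expectation given the history before $\xi_t$ is drawn.

**Size of the perturbation.** Since $\sum_jp_{tj}=2$, each coordinate of $\zeta_t$ is a centered Gaussian with variance at most $2\sigma^2\rho^2$. Hence $\mathbb E_t\|\zeta_t\|\le2\sigma\rho\sqrt{\log 2d}\le2\varepsilon$. Let $\delta_t=2\varepsilon+\|\zeta_t\|$. Then
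$$\|v_t-Bq_t\|\le\delta_t,\qquad|u(v_t)|\le1+\delta_t,\qquad\mathbb E_t\delta_t\le4\varepsilon\le\tfrac12 .$$
By Markov's inequality, $|u(v_t)|\le2$ with probability at least $1/2$. As $h'\ge1/10$ on $[-2,2]$, we get $\mathbb E_th'(u(v_t))\ge1/20$.

**Progress in one round.** The function $\phi(\xi)=u\big(z_t+\sigma\sum_j\sqrt{p_{tj}}\,\xi_jb_j\big)$ is concave and Lipschitz. Let $\omega_j=(q_{*j}-q_{tj})/(\sigma\sqrt{p_{tj}})$. Gaussian integration by parts gives
$$\mathbb E_t\langle g_t,q_*-q_t\rangle=\sigma\,\mathbb E_t\big[(2h(\phi(\xi_t))-1)\langle\xi_t,\omega\rangle\big]=2\sigma\,\mathbb E_t\big[h'(\phi(\xi_t))\langle\nabla\phi(\xi_t),\omega\rangle\big].$$
By concavity, almost surely,
$$\langle\nabla\phi(\xi_t),\omega\rangle\ge\phi(\xi_t+\omega)-\phi(\xi_t)=u(v_t+Bq_*-Bq_t)-u(v_t)\ge\Gamma_t-2\delta_t .$$
Using $\Gamma_t\ge0$ and $0\le h'\le1/4$, we obtain
$$\mathbb E_t\langle g_t,q_*-q_t\rangle\ge\sigma\,(\Gamma_t/10-4\varepsilon). \tag{3}$$

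**Mirror ascent.** The optimality condition for $q_{t+1}$ and the three-point identity for Bregman divergences give
$$\eta\langle g_t,q_*-q_t\rangle\le D(q_*,q_t)-D(q_*,q_{t+1})+S_t,$$
where $S_t=\eta\langle g_t,q_{t+1}-q_t\rangle-D(q_{t+1},q_t)$.

Fix a coordinate $j$. Let $\alpha=\eta(2Y_t-1)\xi_{tj}$ and write $\sqrt{p_{t+1,j}}=(1+\tau)\sqrt{p_{tj}}$. The contribution of $j$ to $S_t$ is
$$\sqrt{p_{tj}}\,\big(2\alpha\tau-(1-\alpha)\tau^2\big).$$
If $|\alpha|\le1/2$, maximizing over $\tau$ bounds this by $2\alpha^2\sqrt{p_{tj}}$. Otherwise, the contribution is at most $\eta|g_{tj}|\le|\alpha|\sqrt n\le8\alpha^4\sqrt n$. We have $\mathbb E_t\alpha^2=\eta^2$, $\mathbb E_t\alpha^4=3\eta^4$, $\sum_j\sqrt{p_{tj}}\le\sqrt{2n}$ and $T\ge24n$. Therefore
$$\mathbb E_tS_t\le2\eta^2\sqrt{2n}+24\eta^4n^{3/2}\le4\sqrt n/T .$$
Also $D(q_*,q_1)\le\sqrt n\,\|q_*-q_1\|_1\le2\sqrt n$. Summing over $t$ yields
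$$\frac1T\sum_t\mathbb E\langle g_t,q_*-q_t\rangle\le6\sqrt{n/T}\le6\varepsilon\sigma .$$
Together with (3), this proves the lemma. ∎

*Proof of Theorem 1.* The events in (2) and Lemma 1 both hold with probability at least $1-2\varepsilon$. Condition on a log for which they do. Then some $q^\circ\in\Delta_{n-1}$ has $\|Bq^\circ-V(\pi_*)\|\le\varepsilon$. So $q^\circ\in Q$ and $u(Bq_*)\ge u(V(\pi_*))-\varepsilon$. Moreover, $\|V(\pi_t)-Bq_t\|\le3\varepsilon$ for every $t$. By concavity,
$$R_T^{sim}\le u(V(\pi_*))-\frac1T\sum_tu(V(\pi_t))\le4\varepsilon+\frac1T\sum_t\Gamma_t .$$
Lemma 2 with $Z'=\hat V(\Pi)$ and $\rho=1$ bounds the conditional expectation by $104\varepsilon$. The remaining logs contribute at most $2\varepsilon$. ∎

## C The Minimax Lower Bound

We construct the problem and the utilities, bound the information in one answer, and then bound the regret. Throughout, $d$ is sufficiently large given $\gamma$. We take $d$ even. For odd $d$, append a constant objective that the utilities ignore, and decrease $\gamma$. The symbols $n$ and $m$ are redefined in this appendix.

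### C.1 The Problem

Take $c$ small enough that $\lambda=10^4\varepsilon\le1/2$. Let
$$\Lambda=\frac\gamma8\log d,\qquad k=\Big\lfloor\frac{\Lambda^2}{6\lambda^2\log d}\Big\rfloor,\qquad L=\lambda^2k,\qquad n=k(M-1).$$
Then $L\le\Lambda$, $L\to\infty$ as $d\to\infty$, $k=\Omega_\gamma(\log d/\varepsilon^2)$, and $n\le d^{1-\gamma}\log d$.

There are $k$ equally likely contexts, and the actions are $0,\dots,M-1$. We identify a policy with the vector $\pi\in[0,1]^n$ of its probabilities of nonzero actions. Objective $i$ is given by a sign vector $y^i\in\{\pm1\}^n$, with $y^{i+d/2}=-y^i$ for $i\le d/2$. Its reward is $1/2$ for action $0$, and $(1+y^i_{xa})/2$ for action $a\ne0$ in context $x$. Thus
$$V_i(\pi)=\frac12+\frac{\langle y^i,\pi\rangle}{2k}.$$
Define
$$\Phi(z)=\log\Big(\frac1d\sum_{i=1}^de^{\lambda\langle y^i,z\rangle}\Big).$$
This function is convex, even and nonnegative, with $\Phi(0)=0$.

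For $s\in\{0,\dots,M-1\}^k$, let $\pi^s$ be the policy that plays $s_x$ in context $x$. Under our *prior*, the $s_x$ are independent, equal to $0$ with probability $1/2$, and otherwise uniform on $[M-1]$. Call $s$ *typical* if $\lambda|\langle y^i,\pi^s\rangle|\le\Lambda$ for all $i$.

**Lemma 3.** *The sign vectors can be chosen so that:*

*(i) the prior probability that $s$ is not typical is at most $1/d$;*

*(ii) every $\mu\in\Delta_{d-1}$ with $\max_i\mu_i\le e^{4\Lambda}/d$ has $\|\sum_i\mu_iy^i\|_2^2\le8\log d$;*

*(iii) $\Phi((\pi^s-\pi^{s'})/2)\ge L/100$ whenever $s$ and $s'$ differ in at least $k/8$ contexts.*

*Proof.* Draw $y^1,\dots,y^{d/2}$ independently and uniformly. We show that each property fails with probability $o(1)$.

(i) By Hoeffding's inequality, a fixed $s$ is not typical with probability at most $d\exp(-\Lambda^2/(2L))\le d^{-2}$. By Markov's inequality, (i) fails with probability at most $1/d$.

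(ii) Let $m=\lfloor d^{1-\gamma/2}\rfloor$, so that $n\le m\le d/2$ and $e^{4\Lambda}/d\le1/m$. We can write $\sum_i\mu_iy^i=\sum_{i\le d/2}\nu_iy^i$ with $\|\nu\|_1\le1$ and $\|\nu\|\le1/m$. This polytope has at most $d^m$ vertices, each with exactly $m$ nonzero entries $\pm1/m$. By convexity, it suffices to check the vertices.

At a vertex, the $n$ coordinates of $\sqrt m\sum_i\nu_iy^i$ are independent and $1$-sub-Gaussian. Hence $\mathbb E\exp(m\|\sum_i\nu_iy^i\|_2^2/4)\le2^{n/2}$. The failure probability is at most $d^m\,2^{n/2}\,d^{-2m}=o(1)$.

(iii) The vector $z=\pi^s-\pi^{s'}\in\{0,\pm1\}^n$ has $t\in[k/8,2k]$ nonzero entries. The number $e^{\Phi(z/2)}$ is the average of $d/2$ independent copies of $X=\cosh(\lambda\langle y,z\rangle/2)$. Here
$$\mathbb EX=\cosh(\lambda/2)^t\ge1,\qquad\mathbb EX^2\le\cosh(\lambda)^t\le e^L .$$
An average of $K$ independent copies of a nonnegative $X$ falls below $\mathbb EX/2$ with probability at most $\exp(-K(\mathbb EX)^2/(8\,\mathbb EX^2))$. This is the Chernoff bound with $e^{-x}\le1-x+x^2/2$. A union bound over $z$ gives failure probability at most $3^n\exp(-d^{1-\gamma/8}/16)=o(1)$.

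Outside this event, since $\log\cosh(\lambda/2)\ge\lambda^2/10$, we have $\Phi(z/2)\ge L/80-\log2\ge L/100$. ∎

We fix such sign vectors.

### C.2 The Utilities

Let $\beta=2\lambda k$, and let $|s|$ be the number of nonzero entries of $s$. Define
$$W_i(s)=\prod_{x:\,s_x\ne0}\big(1+y^i_{x s_x}\tanh\lambda\big)=\frac{e^{\lambda\langle y^i,\pi^s\rangle}}{(\cosh\lambda)^{|s|}},$$
$$F_s(v)=-\frac1\beta\log\Big(\frac1d\sum_iW_i(s)e^{-\beta v_i}\Big),\qquad b(v)=\min_iv_i+\frac{2\Lambda}\beta,\qquad u_s=\min\{F_s,b\}-\frac12 .$$
The function $F_s$ is concave and its gradient is a probability vector. So $u_s$ is concave, monotone and $1$-Lipschitz. Substitution gives
$$F_s(V(\pi))=\frac12+\frac{|s|\log\cosh\lambda-\Phi(\pi^s-\pi)}\beta . \tag{4}$$
At $\pi=0$, both terms of the numerator lie in $[0,\lambda k]$, so $F_s(\frac12\mathbf 1)\in[0,1]$. On the unit cube, therefore, $F_s\in[-\frac12,\frac32]$ and $b\ge0$. Hence $u_s\in\mathcal U$.

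If $s$ is typical, then
$$F_s(V(\pi^s))\le\frac12+\frac L{2\beta}\le\frac12+\frac\Lambda\beta\le b(V(\pi^s)).$$
By (4), every policy $\pi$ then has regret at least
$$u_s(V(\pi^s))-u_s(V(\pi))\ge\Phi(\pi^s-\pi)/\beta . \tag{5}$$

### C.3 Information in One Answer

If $s_x=0$, let $s^{xa}$ be $s$ with its entry $x$ changed to $a$.

**Lemma 4.** *For every $v\in\mathbb R^d$, the sum*
$$\sum_{x:\,s_x=0}\ \sum_{a=1}^{M-1}\big(u_{s^{xa}}(v)-u_s(v)\big)^2$$
*is at most $n/k^2$. If $s$ is typical, it is at most $8\log d/k^2$.*

*Proof.* The numbers $\mu_i=\frac1dW_i(s)e^{\beta(F_s(v)-v_i)}$ form a probability vector. Let $\bar y=\sum_i\mu_iy^i$. Since $W_i(s^{xa})=W_i(s)(1+y^i_{xa}\tanh\lambda)$ and $\tanh\lambda\le\lambda\le1/2$,
$$|F_{s^{xa}}(v)-F_s(v)|=\frac{|\log(1+\bar y_{xa}\tanh\lambda)|}\beta\le\frac{|\bar y_{xa}|}k\le\frac1k .$$
Taking a minimum with $b(v)$ does not increase differences. So the sum is at most $\|\bar y\|_2^2/k^2\le n/k^2$.

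Now let $s$ be typical. If $F_s(v)\ge b(v)+1/k$, all the utilities involved equal $b(v)-\frac12$ at $v$, and the sum is zero. Otherwise, $\beta(F_s(v)-v_i)\le2\Lambda+2\lambda\le3\Lambda$ for every $i$. As $W_i(s)\le e^\Lambda$, we get $\mu_i\le e^{4\Lambda}/d$, and Lemma 3(ii) applies. ∎

### C.4 Proof of Theorem 2

Let $T\le nk^2/(18\log d)$. Since $n\ge Mk/2$, this threshold is $\Omega_\gamma(M\log^2d/\varepsilon^6)$.

Let $P_s$ be the law of the whole interaction under $u_s$, including the output. The law of the logged data does not depend on $s$. We use the inequality
$$\mathrm{KL}\big(\mathrm{Ber}(h(t))\,\|\,\mathrm{Ber}(h(t'))\big)\le(t-t')^2/8, \tag{6}$$
which holds because $h'\le1/4$.

Draw $x\in[k]$ and $a\in[M-1]$ uniformly, and draw $s$ from the prior conditioned on $s_x=0$. This conditioning multiplies prior probabilities by two. By the chain rule, (6), Lemma 3(i) and Lemma 4,
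$$\mathbb E\,\mathrm{KL}(P_s\|P_{s^{xa}})\le\frac2n\cdot\frac T8\cdot\frac{8\log d+n/d}{k^2}\le\frac{9T\log d}{4nk^2}\le\frac18 .$$
By the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{TV}(P_s,P_{s^{xa}})\le1/4$.

Given the output $\tilde\pi$, let $\hat s$ minimize $\Phi(\pi^{s'}-\tilde\pi)$ over $s'$. When the true parameter is drawn from the prior, the expected fraction of correct entries of $\hat s$ is
$$\tfrac12\,\mathbb E\big[P_s(\hat s_x=0)+P_{s^{xa}}(\hat s_x=a)\big]\le\tfrac12\big(1+\tfrac14\big)=\tfrac58 .$$
So $\hat s$ errs in at least $k/8$ contexts with probability at least $1/4$. With probability at least $1/4-1/d\ge1/5$, this happens and the true $s$ is also typical.

On that event, the choice of $\hat s$, the convexity and evenness of $\Phi$, and Lemma 3(iii) give
$$\Phi(\pi^s-\tilde\pi)\ge\frac{\Phi(\pi^s-\tilde\pi)+\Phi(\tilde\pi-\pi^{\hat s})}2\ge\Phi\Big(\frac{\pi^s-\pi^{\hat s}}2\Big)\ge\frac L{100}.$$
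By (5), the regret is then at least $L/(100\beta)=\lambda/200$. The expected regret under the prior is thus at least $\lambda/1000=10\varepsilon$, and the same bound holds for some $s$. ∎

## D Adaptivity, Concavity and Perturbation

We prove Theorem 3. Parts (a) and (b) use the problem of Appendix C.

**A packing.** A Hamming ball of radius $k/8$ in $\{0,\dots,M-1\}^k$ has at most $2^{0.55k}M^{k/8}\le M^{3k/4}$ elements. So there are at least $M^{k/4}$ strings that pairwise differ in at least $k/8$ contexts. We have
$$\Phi\big((\pi^s-\pi^{s'})/2\big)\le\lambda k\,\|V(\pi^s)-V(\pi^{s'})\| .$$
By Lemma 3(iii), the values of these policies form a set $\mathcal P\subset V(\Pi)$ with pairwise distances at least $\lambda/100=100\varepsilon$. Its size is at least $M^{k/4}=d^{\Omega_\gamma(\log M/\varepsilon^2)}$. In (a) and (b), suppose that $T+1\le|\mathcal P|/2$.

**Part (a).** Let $\delta=16\varepsilon$. The balls of radius $3\delta$ around the points of $\mathcal P$ are disjoint. So for some $z\in\mathcal P$, with probability at least $1/2$, no question falls in the ball around $z$. By convexity, there is $z'\in V(\Pi)$ with $\|z'-z\|=\delta$. For $p\in\{z,z'\}$, let
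$$u^p(v)=\min\big\{\delta-\|v-z\|,\ -\tfrac12\|v-p\|\big\}.$$
Both functions are in $\mathcal U$, and $u^p$ attains its maximum $0$ at $p$. The two regrets of any output sum to at least $\delta/2$. Outside the ball, both functions equal $\delta-\|v-z\|$. So when no question falls in the ball, the output has the same law under both. One of the expected regrets is therefore at least $\delta/8=2\varepsilon$.

**Part (b).** For $z\in\mathcal P$, let $G_z(v)=\min_i(v_i-z_i)$. Let $u^0(v)$ be the second largest of these numbers, and let $u^z=\max\{G_z,u^0\}$. All these functions are monotone, $1$-Lipschitz, and bounded by one on the cube. At each $v$, at most one $z$ has $u^z(v)\ne u^0(v)$.

The objectives come in opposite pairs, so $G_z(v)=-\|v-z\|$ on $V(\Pi)$. Hence $u^0\le-50\varepsilon$ on $V(\Pi)$, while $u^z(z)=0$.

Run the algorithm under $u^0$, and count the value of its output as one more question. For some $z$, with probability at least $1/2$, the functions $u^z$ and $u^0$ agree at all $T+1$ points. This event has the same probability under $u^z$, and it forces regret at least $50\varepsilon$. The expected regret is at least $25\varepsilon$.

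**The matching upper bound.** Take $n$ and $m$ from Section 4. There are at most $(3eM)^m$ averages of $m$ vectors among $r_1,\dots,r_n$. Keep those within $2\varepsilon$ of some $\hat V(\pi)$, and attach that policy. Show each kept average $O(m\log(3eM)/\varepsilon^2)$ times, and return the policy of the one accepted most often.

By Hoeffding's inequality, all acceptance rates are estimated to within $\varepsilon$ with probability at least $1-\varepsilon$. Lemma 1, (2), and $h'\ge1/10$ on $[-1,1]$ then give expected regret $O(\varepsilon)$. Concavity is not used. Rescaling $\varepsilon$ proves the claim.

**Part (c).** Let $x$ be uniform on $\{\pm1\}^{d/2}$, let the actions be $a=\pm1$, and let the objectives be $(1\pm ax_j)/2$ for $j\in[d/2]$. Each objective alone can be made equal to one. For every policy, $\frac1d\sum_iV_i(\pi)=\frac12$. Bessel's inequality for the orthonormal functions $x_j$ gives $\sum_i(V_i(\pi)-\frac12)^2\le\frac12$.

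Let $P_0$ and $P_i$ be the laws of the interaction under $u=0$ and $u(v)=v_i-\frac12$. By (6),
$$\frac1d\sum_i\mathrm{KL}(P_0\|P_i)\le\frac T{16d}\le\frac18,$$
so the average total variation distance is at most $1/4$. The regret $1-V_i(\tilde\pi)$ lies in $[0,1]$, and its expectation under $P_0$ averages to $1/2$ over $i$. So for some $i$, its expectation under $P_i$ is at least $1/4$. ∎

## E Arbitrary Feasible Sets

We prove the two inequalities of Theorem 4 in turn.

**From an algorithm to coverage.** Take an algorithm with budget $T=T(Z,\varepsilon)$ and fix $z_0\in Z$. For $\|\theta\|_1\le1/2$, let
$$u_\theta(v)=\min\big\{\theta^\top(v-z_0),\ \tfrac32-\|v-z_0\|\big\}\in\mathcal U .$$
This function equals its linear branch on the unit cube, and does not depend on $\theta$ when $\|v-z_0\|>3$.

Run the algorithm under $u_0$ and draw $t\in[T]$ uniformly. Let $r=(v_t-z_0)/3$ if $\|v_t-z_0\|\le3$, and $r=0$ otherwise. Write $|\theta|_r=(\mathbb E(\theta^\top r)^2)^{1/2}$, and let $H(\theta)=\max_{z,z'\in Z}\theta^\top(z-z')$.

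Suppose that also $\sqrt T\,|\theta|_r\le1/2$. By (6), $\mathrm{KL}(P_0\|P_{\pm\theta})\le9T|\theta|_r^2/8\le9/32$, so both total variation distances are at most $3/8$. The regrets of any output under $u_\theta$ and $u_{-\theta}$ are nonnegative and sum to $H(\theta)$. Hence $2\varepsilon\ge(1-2\cdot\frac38)H(\theta)$, that is, $H(\theta)\le8\varepsilon$. By homogeneity,
$$H(\theta)\le16\varepsilon\|\theta\|_1+16\varepsilon\sqrt T\,|\theta|_r\qquad\text{for all }\theta\in\mathbb R^d .$$
The right side is the support function of the compact convex set
$$[-16\varepsilon,16\varepsilon]^d+\big\{\mathbb E[w(r)\,r]:\mathbb E\,w(r)^2\le256\,\varepsilon^2T\big\}.$$
So this set contains $Z-z_0$, which proves the first inequality.

**From coverage to an algorithm.** Let $z_0$ and $r$ witness the definition with some $M\le2M(Z,\varepsilon)$. Let $w$ be the weight function of a maximizer $z_*$ of $u$ on $Z$. Let $\bar w=w\,\mathbf 1\{|w|\le M/\varepsilon\}$, so that $\mathbb E|w-\bar w|\le\varepsilon$.

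Draw $n=O(M\ell/\varepsilon^2)$ independent copies $r_j$ of $r$. By Bernstein's inequality, with probability at least $1-\varepsilon$,
$$\Big\|\frac1n\sum_j\bar w(r_j)r_j-\mathbb E[\bar w(r)r]\Big\|\le\varepsilon,\qquad\frac1n\sum_j|\bar w(r_j)|\le2\sqrt M .$$
In that case, $z_*$ is within $3\varepsilon$ of the convex hull of the $2n$ points $z_0\pm2\sqrt M\,r_j$.

Use these points as the columns of $B$. Apply Lemma 2 with $Z'=Z$, $\rho=3\sqrt M$, and $2\varepsilon$ in place of $\varepsilon$, and return the average of the $z_t$. If $Q$ is empty, return any point of $Z$. The budget is $O(Mn\ell/\varepsilon^4)=O(M^2\ell^2/\varepsilon^6)$.

The expected regret has four parts: $3\varepsilon$ from approximating $z_*$, $200\varepsilon$ from Lemma 2, $4\varepsilon$ from replacing $Bq_t$ by $z_t$, and $\varepsilon$ from the failure event. Their sum is $208\varepsilon$. ∎
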